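# Choosing among gap-filling methods: the exact log-score regret for every known missingness law

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider data on a finite space-time grid, partly hidden by a random mask that is independent of the data. We ask how well the observed part can be used to choose among $M$ gap-filling methods, with no assumption on the field or on the methods. For every known law of the mask, we prove that the minimax regret in logarithmic score is exactly $\iota\log M$. Here $\iota$ is the largest amount by which revealing one random site can raise the probability of an increasing event. For data in $[0,1]$, the minimax regret in squared error lies between $\iota/4$ and $(\iota/2)\log M$. The optimal procedure scores the methods on a sequence of nested artificial gaps. For bounded data, the same gaps approximately calibrate prediction limits, on average over the missing sites, when $\iota$ is small. We compute or bound $\iota$ for block, cloud, Markov and totally positive masks. Finally, we obtain regret bounds without knowledge of the law when the spatial frames of the mask form a stationary Markov chain, in which complete and empty frames have transition probabilities bounded below.

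**Key words:** aggregation of estimators; clustered missing data; distribution-free prediction; spatial cross-validation; smoothing with roughness penalties

## 1 Introduction

This work concerns space-time data with large gaps, and asks whether the observed part of such data can tell us how the gaps should be filled. Arnone, Sangalli and Vicini (2022) fill them by Spatio-Temporal regression with Partial Differential Equation regularization (ST-PDE). They compare it with kriging and other methods under four censoring schemas. These comparisons use the true field, so they cannot be repeated on real data, such as their Lake Victoria temperatures, of which about 45% are missing.

The remaining tools say little about the interior of a gap. Generalized Cross Validation (GCV), which selects their smoothing parameters, imitates the prediction of an isolated datum. Their asymptotic theory needs observations in the support of every basis function. Under clustered censoring, they report coverage 0.757 for nominal 95% intervals.

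The usual remedy is to hide more data. Beckers et al. (2006) validate on artificial cloud-shaped gaps, Roberts et al. (2017) recommend blocked folds, and Milà et al. (2022) match the distances met in validation to those met in prediction. The value of spatial validation is disputed (Wadoux et al., 2021). In a block model, Young (2026) shows that the best geometry of the folds depends on the learner.

Guarantees that hold for arbitrary methods are known under particular sampling schemes. Gui et al. (2023) construct conformal intervals for a fixed matrix whose entries are observed independently. Sun and Chen (2024) consider Ising missingness, and Lunde et al. (2026) consider exchangeable arrays. For independent samples, Luo and Barber (2024) prove limits on the comparison of black-box algorithms. Gao and Qian (2026) find the minimax leave-one-out regret against $M$ fixed predictors. The framework of arbitrary data and an arbitrary known sampling law is that of Chen et al. (2020). They estimate means and regression coefficients, and ask for interpretable properties of the law that make estimation possible.

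In this work we determine, for every known law of a mask independent of the data, the cost of not knowing which of $M$ methods is best in the gaps. The methods are fitted to all the observed data. The cost is governed by one number, the influence index $\iota$ of the law, and in logarithmic score it equals $\iota\log M$. The same number measures how closely any artificial gap can imitate a real one. Thus, for fixed $M$, assumption-free validation with vanishing regret is possible precisely when $\iota\to0$. To our knowledge, neither the formula nor this criterion has appeared before. We also show that a validation scheme that imitates the real gaps only approximately retains a guarantee, which lets us treat some unknown laws.

Several ingredients are classical. Scoring on growing samples goes back to Dawid (1984), and the resulting mixtures to Yang (2000) and Catoni (2004). Our flow argument is of the type used by Fulkerson (1956) for Dilworth's theorem, and gives a finite form of the theorem of Strassen (1965). The lower bound adapts the secret sharing scheme of Ito et al. (1987). Secret sharing also yields lower bounds for forecast aggregation in Song et al. (2026). What is new is that the flow and the secret sharing scheme give the same value for every missingness law.

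Section 2 formulates the problem, and Section 3 constructs the procedures. Section 4 states their minimax properties. Section 5 studies the index under various censoring schemas, and Section 6 returns to ST-PDE. Section 7 discusses limitations and open questions. All proofs are in the supplementary material.

## 2 Mathematical framework

### 2.1 Missing data setting

Let $V$ be a grid of $n$ spatial locations and $m$ time instants. Set $N=nm$, and let $\mu$ be the uniform distribution on $V$. The complete data are a fixed array $z\in\mathbb R^V$. We observe a random set $O\subseteq V$, the *mask*, together with the values $z_O$. The law $\Pi$ of $O$ is arbitrary. Random data that are independent of $O$ are covered by conditioning.

Let $X\sim\mu$ be independent of $O$. We assume that the expected missing proportion $p=P(X\notin O)$ is positive. A *task* is a pair $\tau=(S,x)$ with $S\subseteq V$ and $x\in V$, read as "predict $z_x$ from $z_S$". It is *active* if $x\notin S$. The real task $(O,X)$ has law $\nu=\Pi\otimes\mu$.

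### 2.2 Methods and regret

A *method* $a$ is a measurable rule that returns a prediction $a(S,z_S,x)$ for every active task. Given a loss $\ell$, its risk in the gaps is
$$
R(a,z)=E\big[\ell(a(O,z_O,X),z_X);\ X\notin O\big].
$$
We consider four losses:

- the logarithmic score $-\log a(z_x)$ of a predictive density;
- the squared error of a point prediction;
- the absolute error of a point prediction;
- the Continuous Ranked Probability Score (CRPS) $\int_0^1(a(u)-1\{z_x\le u\})^2du$ of a distribution function.

For the last three, the data and the predictions are restricted to $[0,1]$.

The *minimax regret* $\rho_M(\Pi)$ is the infimum of the numbers $r$ with the following property. For any methods $a_1,\dots,a_M$ there is a possibly randomized method $\hat a$ such that
$$
R(\hat a,z)\le\min_j R(a_j,z)+r\qquad\text{for all } z. \tag{2.1}
$$
The method $\hat a$ may use $\Pi$ and a full description of $a_1,\dots,a_M$.

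### 2.3 The influence index

A family $\mathcal U$ of subsets of $V$ is *increasing* if it contains every superset of each of its members. We define
$$
\iota=\iota(\Pi)=\max_{\mathcal U\text{ increasing}}P\big(O\notin\mathcal U,\ O\cup\{X\}\in\mathcal U\big). \tag{2.2}
$$
A task is *pivotal* for $\mathcal U$ if $S\notin\mathcal U$ and $S\cup\{x\}\in\mathcal U$.

Pivotal tasks are active, and each active task is pivotal for some family. Hence $0<\iota\le p$. Being a maximum of linear functions, $\iota$ is convex in $\Pi$, so upper bounds on it extend to mixtures of laws.

## 3 From a gap-filling problem to a sequential problem

### 3.1 Hold-out rules

A *hold-out rule* $Q$ receives a mask $S'$ and either stops or returns a task $(S,x)$ with $S\cup\{x\}\subseteq S'$. Thus $Q(S',\cdot)$ is a sub-probability on the tasks that can be both performed and scored using $z_{S'}$.

Write $\Pi Q(\tau)=\sum_{S'}\Pi(S')Q(S',\tau)$. The *defect* of the rule is
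$$
\epsilon(Q)=\sum_\tau\big(\nu(\tau)-\Pi Q(\tau)\big)_+ .
$$
This is the total variation distance between the artificial task and the real one, with stopping counted as an extra outcome. The rule is *balanced* if $\Pi Q\le\nu$.

For instance, suppose that $n\ge2$ and that only whole spatial frames go missing. Leaving out a single datum then never produces a real task, and has defect one.

**Lemma 1.** *The smallest defect of a hold-out rule is $\iota$, and it is attained by a balanced rule.*

We call such a balanced rule *optimal*.

### 3.2 Nested artificial gaps

Apply $Q$ to $O$, then to the mask of the resulting task, and so on. Each active task removes its target from all later masks, so at most $N$ active tasks appear, even if the run never stops. The *history* $H$ lists them in reverse order, with the smallest mask first. It is drawn without using $z$ or $X$.

**Lemma 2.** *Let $Q$ have defect $\epsilon$. There is a measure $\Gamma$ of total mass $\epsilon$ on lists $(\tau_1,\dots,\tau_k)$ of $k\le N$ active tasks, each with a marked position $s\in\{1,\dots,k+1\}$, with the following properties. Every list satisfies $S_i\cup\{x_i\}\subseteq S_{i+1}$. For every function $g$ with values in $(-\infty,\infty]$,*
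$$
E\big[g(H;(O,X));\ X\notin O\big]=\int\sum_{i=s}^{k}g(\tau_1,\dots,\tau_{i-1};\tau_i)\,d\Gamma. \tag{3.1}
$$
*If $Q$ is balanced, then $s=1$.*

A risk in the gaps is therefore a weighted sum of cumulative losses in sequential prediction problems. Taking $g=1$ shows that, for an optimal rule, these problems have mean length $p/\iota$.

### 3.3 Combining methods

Let $\ell_{ij}$ be the loss of $a_j$ on the $i$-th task of the history. Given $\eta>0$ and $\omega\in[0,1)$, set $w_{1j}=1/M$ and
$$
Z_i=\sum_j w_{ij}e^{-\eta\ell_{ij}},\qquad
w_{i+1,j}=(1-\omega)\frac{w_{ij}e^{-\eta\ell_{ij}}}{Z_i}+\frac{\omega}{M}. \tag{3.2}
$$
The weights are reset to $1/M$ if $Z_i=0$. This is the fixed-share update of Herbster and Warmuth (1998).

A loss is *$\eta$-mixable* if, for any predictions $a_j$ and probability weights $w_j$, some prediction $a$ satisfies
$$
e^{-\eta\ell(a,y)}\ge\sum_jw_je^{-\eta\ell(a_j,y)}\qquad\text{for all }y. \tag{3.3}
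$$
The logarithmic score is 1-mixable, by mixing the densities. On $[0,1]$, the squared error and the CRPS are 2-mixable (Vovk, 2001; V'yugin and Trunov, 2019).

The combined method $\hat a$ applies (3.3) to the predictions $a_j(O,z_O,x)$, with the weights reached at the end of the history. One weight vector serves all the missing sites.

### 3.4 Calibrating prediction limits

Let $q$ be a method that returns a prediction limit, such as an endpoint of a Wald interval. Let $q_i$ be its value on the $i$-th task of the history. For a desired exceedance probability $\alpha\in(0,1)$ and a step $h\in(0,1]$, set $\theta_1=0$ and
$$
\theta_{i+1}=\theta_i+h\big(1\{z_{x_i}>q_i+\theta_i\}-\alpha\big). \tag{3.4}
$$
The calibrated limit $\hat q$ adds the final value of $\theta$ to $q(O,z_O,x)$. This update comes from online conformal prediction (Gibbs and Candès, 2021; Angelopoulos et al., 2023).

## 4 Minimax properties

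The following theorem is our main result.

**Theorem 1.** *Let $\Pi$ be any law on the subsets of $V$, and let $M\ge2$.*

*(a) For the logarithmic score,*
$$
\rho_M(\Pi)=\iota(\Pi)\log M .
$$

*(b) For the squared error and the CRPS on $[0,1]$,*
$$
\iota/4\le\rho_M(\Pi)\le(\iota/2)\log M.
$$

*(c) For the absolute error on $[0,1]$,*
$$
\iota/2\le\rho_M(\Pi)\le\sqrt{(\iota/2)\log M}.
$$

*The upper bounds are achieved by an optimal rule and the weights (3.2) with $\omega=0$. The one in (c) holds for every loss with values in $[0,1]$, by drawing a single method according to these weights.*

The lower bounds apply to all procedures, whether or not they hold out data. They rest on arrays in which the identity of the best method is invisible on every mask outside $\mathcal U$, yet decides the prediction on every pivotal task. Differential models give a simple instance of this effect. The values of a curve at $k$ points say nothing about a constant forcing term $u$ in $f^{(k)}=u$, yet $u$ decides the value at any further point.

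An optimal rule depends on $\Pi$. The next result covers any rule, at a cost that is still linear in its defect.

**Theorem 2.** *Let $Q$ be any hold-out rule, and let $\epsilon$ be its defect under $\Pi$. For an $\eta$-mixable loss, the combined method with $\omega=1/(N+1)$ satisfies, for all $z$,*
$$
R(\hat a,z)\le\min_jR(a_j,z)+\frac{\epsilon}{\eta}\big\{1+\log\big(M(N+1)\big)\big\}.
$$

The procedure does not need the value of $\epsilon$. A rule $\hat Q$ may also use parameters estimated from the mask it receives, since
$$
\epsilon(\hat Q)\le\epsilon(Q)+E\sum_\tau|\hat Q(O,\tau)-Q(O,\tau)|.
$$

For prediction limits, let $R_\alpha$ denote the risk under the quantile loss $\alpha(a-y)+(y-a)_+$.

**Theorem 3.** *Let the data lie in $[0,1]$.*

*(a) For any rule with defect $\epsilon$, any method $q$ with values in $[0,1]$, and all $z$,*
$$
\big|P(z_X>\hat q\mid X\notin O)-\alpha\big|\le\frac{3\epsilon}{hp},\qquad
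R_\alpha(\hat q,z)\le\inf_{\theta\in\mathbb R}R_\alpha(q+\theta,z)+\frac{9\epsilon}{2h}+\frac h2 .
$$

*(b) For every $\delta\in(0,1/2)$ there are a random array, a method, and a set $\mathcal T$ of active tasks with $\nu(\mathcal T)=\iota$, such that the method errs by at most $\delta$ on $\mathcal T$. Nevertheless, any interval method $C$ with $P(z_X\notin C,\,X\notin O)\le\alpha$ for all $z$ satisfies, on this array,*
$$
P\big((O,X)\in\mathcal T,\ \operatorname{length}(C)\ge1-2\delta\big)\ge\iota-2\alpha .
$$

With an optimal rule and $h=\sqrt\iota$, the two remainders in (a) are $3\sqrt\iota/p$ and $5\sqrt\iota$. Applying (a) at levels $\alpha/2$ and $1-\alpha/2$ controls both tails of an interval. It also controls the interval score, which is $2/\alpha$ times the sum of the two quantile losses.

These guarantees concern the missing measurements, rather than an underlying smooth field. They are approximate, whereas Gui et al. (2023) guarantee nominal coverage under known independent sampling.

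## 5 Censoring schemas

### 5.1 Censoring by exchangeable blocks

**Proposition 1.** *Let $V$ be divided into $K$ blocks of equal size, each wholly observed or wholly missing, with an exchangeable law. If $\Pi_k$ is the probability that exactly $k$ blocks are observed, then*
$$
\iota=\max_k\,(1-k/K)\,\Pi_k .
$$

If the blocks are missing independently with a fixed probability $p\in(0,1)$, this gives $\iota\sim\sqrt{p/\{2\pi(1-p)K\}}$. The regret is then governed by the number of blocks, however many data each contains.

If exactly $pK$ blocks are removed, then $\iota=p$, the largest possible value. Schema (a) of Arnone et al. (2022) is of this type. The reason is that no hold-out experiment shows a method working with the full number of blocks.

One can instead discard a further number of blocks, uniform on $\{0,\dots,L-1\}$, where $L\le(1-p)K$. The thinned mask has index at most $1/L$, and the results of Section 4 then apply to the methods fitted on it.

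### 5.2 Censoring dependent in space and time

Write $\xi_x=1\{x\in O\}$. A mask is *associated* if any two increasing functions of it have nonnegative covariance.

**Proposition 2.** *In each of the following cases there is a balanced rule whose defect, and hence $\iota$, is at most the stated bound.*

*(a) The mask is associated and $E\xi_x>0$ for all $x$. The bound is $\frac12\operatorname{sd}(W)$, where $W=N^{-1}\sum_x\xi_x/E\xi_x$.*

*(b) The missing set is the union of a Poisson process of subsets of $V$, called clouds. Each cloud covers at most a fraction $v$ of $V$, and each site is missing with probability at most $p^*<1$. The bound is $\frac12\sqrt{vp^*/(1-p^*)}$.*

*(c) The grid is divided into $K$ blocks of equal size. Given the rest of the mask, the pattern in a block depends only on a fixed set of at most $\Delta$ other blocks, and is complete with probability at least $c>0$. The bound is $\frac12\sqrt{(\Delta+1)(1-c)/(cK)}$.*

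Part (b) allows clouds of any shape and nonstationary cloud cover. Its rule has three steps:

1. Continue with probability $\min(1,W)$, where $W$ is computed from the current mask as in (a).
2. Choose an observed site $x$ with probability proportional to $1/E\xi_x$.
3. Overlay an independent copy of the clouds that cover $x$, and take $x$ as the target.

Part (c) covers independent stations, independent frames and autologistic masks with interactions of either sign. Some condition such as $c>0$ is needed. If every frame always lacks the same number of sites, the event that some frame lacks fewer gives $\iota=p$.

### 5.3 Totally positive censoring

An evident obstacle to validation is a large region that is often entirely missing. We measure it by
$$
\kappa=\max_{B\subseteq V}\ \mu(B)\,P(O\cap B=\emptyset).
$$
Taking $\mathcal U=\{S:S\cap B\ne\emptyset\}$ in (2.2) shows that $\kappa\le\iota$.

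For a wide class of clustered masks this is the only obstacle. A law is *totally positive* if $\Pi(S\cup S')\Pi(S\cap S')\ge\Pi(S)\Pi(S')$ for all $S,S'$. Examples include independently missing blocks, stations that fail permanently at independent times, and autologistic masks with nonnegative interactions of any range and strength.

**Theorem 4.** *Let $\Pi$ be totally positive.*

*(a) If $L>0$ and $P(O\cap B=\emptyset)\le e^{-L\mu(B)}$ for all $B$, then $\iota\le1/(2\sqrt L)$.*

*(b) If $\kappa<1$, then $\iota\le\sqrt\kappa+\{2\log(1/\kappa)\}^{-1/2}$.*

*Consequently, for fixed $M\ge2$ and along any sequence of totally positive laws, each regret in Theorem 1 tends to zero if and only if $\kappa\to0$.*

### 5.4 Censoring with unknown law

When $\Pi$ is unknown, the observed gaps can be moved to times at which the data are complete. We call the mask at one time instant a *frame*, and we consider two rules.

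*Frame rule.* Choose uniformly a complete frame $u$, stopping if there is none. Choose uniformly a frame $v\ne u$. Give $u$ the pattern of $v$, make $v$ empty, and draw the target uniformly in frame $u$.

*Spell rule.* A *spell* is a maximal interval of incomplete frames that contains neither the first nor the last time instant. A *slot* is an interval of complete frames with a complete frame on each side. Draw a site $x\sim\mu$.

- If its frame is complete, return the unchanged mask with target $x$.
- If $x$ lies in a spell, choose uniformly a slot of the same length. Copy the pattern of the spell onto the slot, make the spell empty, and take the copy of $x$ as the target.
- Stop if neither operation is possible.

**Theorem 5.** *Let $c\in(0,1/2]$ and $m\ge2$.*

*(a) Suppose that the frames are independent and identically distributed, and that complete and empty frames each have probability at least $c$. Then the frame rule has defect at most $2/\sqrt{c(m-1)}$.*

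*(b) Suppose that the frames form a stationary Markov chain, and that from every state the complete and the empty frame each have transition probability at least $c$. Then the spell rule has defect at most $C_c\,m^{-c/(5\log(1/c))}$, where $C_c$ depends only on $c$.*

Neither rule uses $\Pi$ or $c$. The bounds do not depend on the number of spatial locations, and the spatial dependence is unrestricted. Theorems 2 and 3(a) convert them into guarantees on regret and coverage. Exchanging space and time in (a) gives the corresponding result for independent stations.

## 6 Application to regression with PDE regularization

Consider the model $z_x=f(x)+\varepsilon_x$ of Arnone et al. (2022), rescaled so that $f$ takes values in $[0,1]$. Let $\hat f_1,\dots,\hat f_M$ be any estimators, clipped to $[0,1]$ and given a default value on masks where they are undefined. The list may contain ST-PDE for a grid of smoothing parameters and differential operators, ST-PDE tuned by GCV, and competing methods. Set
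$$
\operatorname{MSE}(\hat f)=E\big[(\hat f(X)-f(X))^2;\ X\notin O\big].
$$

**Corollary 1.** *Suppose that the errors are independent of each other and of $O$, with $Ee^{u\varepsilon_x}\le e^{u^2\sigma^2/2}$ for all real $u$. Compute the weights (3.2) with the squared error, an optimal rule, $\omega=0$ and $\eta=1/(4+2\sigma^2)$. Then $\hat f=\sum_jw_j\hat f_j$ satisfies*
$$
\operatorname{MSE}(\hat f)\le\min_j\operatorname{MSE}(\hat f_j)+(4+2\sigma^2)\,\iota\log M .
$$
*For any rule with defect $\epsilon$, and $\omega=1/(N+1)$, the same holds with $\iota\log M$ replaced by $\epsilon\{1+\log(M(N+1))\}$.*

The corollary allows Gaussian errors. It places no condition on the smoothness of $f$, the shape of the domain, the triangulation, or the adequacy of the PDE.

## 7 Discussion and future research directions

For a known mask law, the influence index determines whether arbitrary gap-filling methods can be compared from the observed data. In logarithmic score it gives the exact cost, and no procedure improves on nested artificial gaps in the worst case.

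The results have several limitations. The mask is independent of the data, which excludes clouds that are related to the temperatures they hide. The risks are averages over masks and sites. The arrays in the lower bounds are artificial, so smooth fields and stable estimators may allow a smaller regret. The general optimal rule solves a flow problem of exponential size, although Section 5 gives explicit rules for several schemas. We have not assessed the procedures numerically.

Three questions remain open: the exact dependence on $M$ in squared error, whether the bound in Theorem 4(b) can be made polynomial in $\kappa$, and the exact regret when $\Pi$ is only known to belong to a given class.

# Supplementary material

## S1 Proofs of the reduction

*Proof of Lemma 1.* For a rule $Q$, put
$$
\chi(\tau)=\min\{1,\nu(\tau)/\Pi Q(\tau)\},
$$
with $\chi(\tau)=1$ if $\Pi Q(\tau)=0$. The rule $Q(S',\tau)\chi(\tau)$ is balanced and has the same defect as $Q$. It therefore suffices to consider balanced rules.

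Form a network with three kinds of arcs:

- from a source to each mask $S'$, with capacity $\Pi(S')$;
- from $S'$ to each task $(S,x)$ with $S\cup\{x\}\subseteq S'$, with infinite capacity;
- from each task $\tau$ to a sink, with capacity $\nu(\tau)$.

Balanced rules correspond to flows through the formula $\Pi(S')Q(S',\tau)$, and the defect is one minus the value of the flow.

In a finite cut, the source side contains a family $\mathcal D$ of masks and every task reachable from it. Closing $\mathcal D$ under subsets adds no reachable task and cannot increase the capacity. So we may take its complement $\mathcal U$ to be increasing. The least capacity of such a cut is
$$
P(O\in\mathcal U)+P(O\cup\{X\}\notin\mathcal U)=1-P(O\notin\mathcal U,\ O\cup\{X\}\in\mathcal U).
$$
By the max-flow min-cut theorem, the maximal flow has value $1-\iota$. □

*Proof of Lemma 2.* Define a kernel on tasks by $G((S',x'),\tau)=Q(S',\tau)\chi(\tau)$. Then $\nu G=\min(\nu,\Pi Q)$, so $\beta=\nu-\nu G$ is a nonnegative measure of mass $\epsilon$. For every $r$,
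$$
\nu=\sum_{i<r}\beta G^i+\nu G^r.
$$
The active tasks of a run have distinct targets, so $\sum_r\nu G^r(\text{active tasks})\le N$. Letting $r\to\infty$ gives
$$
\nu(\tau)=\sum_{i\ge0}\beta G^i(\tau)\qquad\text{for every active }\tau. \tag{S.1}
$$

Draw an initial task from $\beta$ and continue with $Q$. Call the initial task *retained*. A later task $\tau$ is retained with probability $\chi(\tau)$ if its predecessor was retained, and is otherwise not retained. Retention does not affect the run.

List the active tasks in reverse order. The retained ones form a final segment $\tau_s,\dots,\tau_k$, possibly empty. Let $\Gamma$ be the resulting measure on marked lists. The inclusions $S_i\cup\{x_i\}\subseteq S_{i+1}$ hold by construction.

The event that step $i$ produces a retained task equal to $\tau=(S,x)$ has measure $\beta G^i(\tau)$. Given this event, the later steps form a $Q$-run from $S$. Their active tasks, reversed, thus have the law of $H$ given $O=S$. Summing over $i$ and over active $\tau$, and using (S.1), proves (3.1).

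If $Q$ is balanced, then $\chi=1$ and every task is retained. □

## S2 Proofs of the minimax results

We first record the standard segment bound for (3.2); see Adamskiy et al. (2016). We have $w_{i+1,j}\ge(1-\omega)w_{ij}e^{-\eta\ell_{ij}}/Z_i$ and $Z_k\ge w_{kj}e^{-\eta\ell_{kj}}$. Multiplying these inequalities gives, for $s\le k$,
$$
-\sum_{i=s}^k\log Z_i\le\eta\sum_{i=s}^k\ell_{ij}-\log w_{sj}-(k-s)\log(1-\omega). \tag{S.2}
$$
If the right side is finite, no $Z_i$ in the segment vanishes.

The lower bounds use the following construction. Labels are added modulo $M$.

**Lemma S1.** *Let $\mathcal U$ attain (2.2), let $M\ge2$, and let $0<\delta<1/M$. There are a uniform $J\in\{0,\dots,M-1\}$, labels $b_x$ in the same set, and a random array $z\in[0,1]^V$ such that:*

*(i) $z_x$ determines $b_x$, and $|z_x-b_x/(M-1)|\le\delta$;*

*(ii) $z_S$ is independent of $J$ whenever $S\notin\mathcal U$;*

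*(iii) $z_S$ determines $J-b_x$ whenever $(S,x)$ is pivotal;*

*(iv) for $x\notin S$, the conditional densities of $z_x$ given $z_S$ and given $(z_S,J)$ are uniformly bounded.*

*Proof.* Since $\iota>0$, we have $\emptyset\notin\mathcal U$. Call $x$ *special* if $\{x\}\in\mathcal U$. Put $b_x=J$ at special sites. Draw the other labels uniformly, independently of each other and of $J$.

For each minimal set $T\in\mathcal U$ with $|T|\ge2$, and each $x\in T$, draw shares $(r_{T,x,y})_{y\in T\setminus\{x\}}$ uniformly subject to
$$
\sum_y r_{T,x,y}=J-b_x.
$$
These draws are conditionally independent over the pairs $(T,x)$. Encode the shares with last index $y$ injectively as an integer $d_y\in\{0,\dots,D-1\}$, for a sufficiently large $D$. With independent uniform $u_y\in[0,1)$, set
$$
z_y=(1-\delta)\frac{b_y}{M-1}+\delta\,\frac{d_y+u_y}{D}.
$$
Since $\delta<(1-\delta)/(M-1)$, the value $z_y$ determines $(b_y,d_y)$. This gives (i), and the term $u_y$ gives (iv).

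If $(S,x)$ is pivotal, some minimal $T\subseteq S\cup\{x\}$ contains $x$. Either $T=\{x\}$ and $J-b_x=0$, or $S$ holds all the shares of $(T,x)$. This proves (iii).

Finally, let $S\notin\mathcal U$, and condition on $J$ and all the labels. The shares of $(T,x)$ held by $S$ are independent and uniform unless $T\setminus\{x\}\subseteq S$. In that case $x\notin S$, the site $x$ is not special, and the law of the shares depends only on $J-b_x$.

Hence the conditional law of $z_S$ depends only on the labels $b_x$ with $x\in S$, and on the differences $J-b_x$ at non-special sites outside $S$. Since $S$ has no special site, these variables are jointly uniform and independent of $J$. This proves (ii). □

*Proof of Theorem 1.* **Upper bounds.** Use an optimal rule, so that $\Gamma$ has mass $\iota$ and $s=1$. For a mixable loss, (3.3) bounds the loss of the combined prediction on $\tau_i$ by $-\eta^{-1}\log Z_i$. By (S.2) with $\omega=0$, its cumulative loss on each list exceeds that of $a_j$ by at most $\eta^{-1}\log M$. Integrating against $\Gamma$ and applying (3.1) to both methods gives the upper bounds in (a) and (b).

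For a loss with values in $[0,1]$, Hoeffding's lemma gives
$$
\sum_jw_{ij}\ell_{ij}\le-\eta^{-1}\log Z_i+\eta/8.
$$
Since $\int k\,d\Gamma=p\le1$, drawing one method from the weights has regret at most $\iota\eta^{-1}\log M+\eta/8$. The choice $\eta=\sqrt{8\iota\log M}$ gives the upper bound in (c).

**Lower bounds.** All four losses are convex in the prediction, so we may assume that $\hat a$ is not randomized. Take $(J,z)$ from Lemma S1, independent of $(O,X)$.

Let $a_j$ be the Bayes prediction of $z_x$ given $z_S$ and $J=j$. According to the loss, this is the conditional density, mean, median or distribution function. Define it arbitrarily off the support. If (2.1) holds, then
$$
r\ge E\big[R(\hat a,z)-R(a_J,z)\big]. \tag{S.3}
$$
Every active task contributes a nonnegative amount to the right side, because $a_J$ is optimal given more information than $\hat a$ has.

Fix a pivotal task. By (ii), $J$ is uniform given $z_S$. By (i) and (iii), it is determined by $(z_S,z_x)$. For the logarithmic score, Gibbs' inequality bounds the expected excess loss from below by the conditional mutual information
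$$
I(J;z_x\mid z_S)=\log M.
$$
The entropies involved are finite by (iv). The pivotal tasks have mass $\iota$, so (S.3) gives $r\ge\iota\log M$.

For the other losses use Lemma S1 with two labels, repeating methods if $M>2$. On a pivotal task, $(z_S,J)$ determines $b_x$, so $a_J$ has expected loss at most $\delta$. Given $z_S$ alone, $z_x$ lies in each of $[0,\delta]$ and $[1-\delta,1]$ with probability one half.

Any prediction based on $z_S$ therefore has expected squared error at least $(1-2\delta)^2/4$, expected CRPS at least $(1-2\delta)/4$, and expected absolute error at least $(1-2\delta)/2$. Insert these bounds in (S.3) and let $\delta\to0$. □

*Proof of Theorem 2.* Now $w_{sj}\ge1/\{M(N+1)\}$, and
$$
-(k-s)\log(1-\omega)\le N\log(1+1/N)\le1.
$$
By (3.3) and (S.2), the cumulative excess loss on any segment is at most $\eta^{-1}\{1+\log(M(N+1))\}$. Integrate against $\Gamma$, whose mass is $\epsilon$, and apply (3.1). □

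*Proof of Theorem 3.* (a) The residuals $z_{x_i}-q_i$ lie in $[-1,1]$. Hence $\theta_i$ decreases when it is at least $1$ and increases when it is below $-1$. It therefore stays in $[-1-h\alpha,\,1+h(1-\alpha)]$, an interval of length at most $3$.

Put $e_i=1\{z_{x_i}>q_i+\theta_i\}-\alpha$. On any segment,
$$
\Big|\sum_{i=s}^ke_i\Big|=\frac{|\theta_{k+1}-\theta_s|}{h}\le\frac3h.
$$
Applying (3.1) and dividing by $p$ gives the first claim.

For the second, it suffices to consider $\theta\in[-1,1]$. The number $-e_i$ is a subgradient of the quantile loss at $\theta_i$. Thus the excess loss over $q+\theta$ at step $i$ is at most
$$
e_i(\theta-\theta_i)\le\frac{(\theta_i-\theta)^2-(\theta_{i+1}-\theta)^2}{2h}+\frac h2 .
$$
The sum over a segment is at most $9/(2h)+h(k-s+1)/2$. Apply (3.1), noting that $\int(k-s+1)\,d\Gamma=p\le1$.

(b) Use Lemma S1 with two labels, and let $\mathcal T$ be the set of pivotal tasks. On such a task, an interval shorter than $1-2\delta$ misses $z_x$ with conditional probability at least one half. Averaging the coverage guarantee over $(J,z)$ gives
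$$
P\big((O,X)\in\mathcal T,\ \operatorname{length}(C)<1-2\delta\big)\le2\alpha.
$$
By (ii), this probability is unchanged by conditioning on $J=0$. For the conditioned array, (iii) provides a method that recovers $b_x$ on $\mathcal T$, and so errs by at most $\delta$. □

*Proof of Corollary 1.* We follow the argument of Juditsky et al. (2008). Fix a list from Lemma 2 and a step $i$. The weights $w_{ij}$ and the predictions $a_j$ at this step are functions of $z_{S_i}$, so they are independent of $\varepsilon_{x_i}$.

Put $\bar a=\sum_jw_{ij}a_j$, $d_j=a_j-\bar a$ and $u_j=2\eta(f(x_i)-\bar a)d_j$. Then $|u_j|\le2\eta|d_j|\le1/2$. Let $\hat\ell_i=(z_{x_i}-\bar a)^2$. Since $\eta-2\eta^2\sigma^2=4\eta^2$,
$$
E\big[e^{\eta(\hat\ell_i-\ell_{ij})}\mid z_{S_i}\big]\le e^{u_j-4\eta^2d_j^2}\le e^{u_j-u_j^2}\le1+u_j .
$$
As $\sum_jw_{ij}u_j=0$, we get $E[Z_ie^{\eta\hat\ell_i}]\le1$. Jensen's inequality then gives $E\hat\ell_i\le-\eta^{-1}E\log Z_i$.

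Now use (S.2) and (3.1) as in Theorems 1 and 2. The noise variance contributes equally to the risks of all the estimators, and cancels. □

## S3 Proofs for the censoring schemas

We repeatedly use $E(Y-EY)_+=E(EY-Y)_+\le\frac12\operatorname{sd}(Y)$.

*Proof of Proposition 1.* The family of sets meeting more than $k$ blocks has pivotal probability $(1-k/K)\Pi_k$. This gives the lower bound.

For the upper bound we use the argument of Lubell (1966). Order the blocks at random, and let $O_k$ be the union of the first $k$. Given that $k$ blocks are observed and that $X\notin O$, the mask and the block of $X$ are distributed as $O_k$ and the next block. The pivotal probability of an increasing $\mathcal U$ is therefore at most
$$
\sum_{k<K}(1-k/K)\,\Pi_k\,P(O_k\notin\mathcal U,\ O_{k+1}\in\mathcal U).
$$
The events in this sum are disjoint, which proves the claim. □

*Proof of Proposition 2.* The construction uses monotone couplings of the kind found in Barbour et al. (1992). Suppose that for each $x$ we have a weight $\zeta_x(S')\ge0$ and a Markov kernel $Q_x$ such that
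$$
\sum_{S'}\Pi(S')\zeta_x(S')Q_x(S',S)=\Pi(S), \tag{S.4}
$$
where only terms with $S\cup\{x\}\subseteq S'$ are nonzero.

Let $W=\sum_x\mu(x)\zeta_x$, which has mean one under $\Pi$. The rule
$$
Q(S',(S,x))=\frac{\mu(x)\zeta_x(S')Q_x(S',S)}{\max\{1,W(S')\}}
$$
is balanced by (S.4). Its defect is $E(1-W)_+\le\frac12\operatorname{sd}(W)$.

(a) Take $\zeta_x=\xi_x/E\xi_x$. By association, the law of $O$ given $x\in O$ assigns at least as much probability as $\Pi$ to every increasing family. By the theorem of Strassen (1965), the two laws can then be coupled so that the first set contains the second. This coupling supplies $Q_x$.

(b) Use the same weights. Conditioning on $x\in O$ deletes the clouds that cover $x$ and leaves the others unchanged in law. Overlaying an independent copy of the deleted clouds therefore gives (S.4).

Let $\Lambda_x$ be the expected number of clouds covering $x$, and $\Lambda_{xy}$ the expected number covering both $x$ and $y$. Then
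$$
\operatorname{Cov}(\zeta_x,\zeta_y)=e^{\Lambda_{xy}}-1\le\frac{\Lambda_{xy}}{\Lambda_x}(e^{\Lambda_x}-1),
$$
where the right side is read as zero if $\Lambda_x=0$. Moreover, $\sum_y\mu(y)\Lambda_{xy}\le v\Lambda_x$ and $e^{\Lambda_x}-1\le p^*/(1-p^*)$. Hence $\operatorname{Var}W\le vp^*/(1-p^*)$.

(c) For $x$ in block $B$, take
$$
\zeta_x=\zeta_B=\frac{1\{B\subseteq O\}}{P(B\subseteq O\mid O\setminus B)},
$$
and let $Q_x$ redraw the block from its conditional law. Then (S.4) holds.

We have $E[\zeta_B\mid O\setminus B]=1$ and $\operatorname{Var}\zeta_B\le(1-c)/c$. If $\zeta_B$ does not depend on block $B'$, conditioning on $O\setminus B'$ shows that $\zeta_B$ and $\zeta_{B'}$ are uncorrelated. Thus $\operatorname{Var}W\le(\Delta+1)(1-c)/(cK)$. □

*Proof of Theorem 4.* We use two known facts. Total positivity is preserved by taking marginals and by conditioning on coordinates (Karlin and Rinott, 1980). Totally positive laws are associated (Fortuin et al., 1971).

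Let $g$ be the indicator of a family attaining (2.2), and put $I_x=E[g(O\cup\{x\})-g(O)]$. Number the sites so that $I_1\ge\dots\ge I_N$, and set $I_{N+1}=0$. With $B_i=\{1,\dots,i\}$ and $L>0$, define
$$
\phi_i=-\log P(O\cap B_i=\emptyset),\qquad \psi_i=\min(\phi_i,L),\qquad v_i=\psi_i-\psi_{i-1},
$$
where $\psi_0=0$. Then $v_i\ge0$ and $\sum_iv_i\le L$.

Let $\mathcal F_i$ be generated by $O\cap B_i$, and let $p_i=P(i\in O\mid\mathcal F_{i-1})$. Suppose that $v_i>0$, so that $\phi_{i-1}<L$. Apply total positivity of the marginal on $B_i$ to the sets $\{i\}$ and $A\subseteq B_{i-1}$. It shows that $p_i$ is smallest when $O\cap B_{i-1}=\emptyset$. Therefore, almost surely,
$$
p_i\ge1-e^{-(\phi_i-\phi_{i-1})}\ge1-e^{-v_i}.
$$

Given $\mathcal F_{i-1}$, the increasing functions $g(O\cup\{i\})$ and $\xi_i$ have nonnegative covariance. Their product is $g(O)\xi_i$. Hence
$$
I_i\le E\big[g(O)(\xi_i/p_i-1)\big].
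$$
The variable $Y=\sum_{i:v_i>0}v_i(\xi_i/p_i-1)$ is a sum of martingale differences, so
$$
\operatorname{Var}Y=\sum_{i:v_i>0}v_i^2\,E\frac{1-p_i}{p_i}\le\sum_{i:v_i>0}\frac{v_i^2}{e^{v_i}-1}\le L .
$$
It follows that $\sum_iv_iI_i\le E[g(O)Y]\le EY_+\le\sqrt L/2$.

Suppose now that $\mu(B_i)\le d+\psi_i/L$ for all $i$, with $d\ge0$. Summation by parts gives
$$
\iota=\sum_i(I_i-I_{i+1})\mu(B_i)\le d+\frac1L\sum_iv_iI_i\le d+\frac1{2\sqrt L}.
$$
Under the hypothesis of (a) we may take $d=0$.

In general we may take $d=\kappa e^L$, since either $\psi_i=L$ or $\mu(B_i)\le\kappa e^{\phi_i}\le\kappa e^L$. The choice $L=\frac12\log(1/\kappa)$ gives (b). The final assertion follows from (b), the inequality $\kappa\le\iota$, and Theorem 1. □

*Proof of Theorem 5.* The defect is the $\nu$-expectation of $(1-\Pi Q/\nu)_+$. We use the elementary inequality
$$
(1-A/B)_+\le(1-A)_++(B-1)_+\qquad(A\ge0,\ B>0). \tag{S.5}
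$$

(a) Let $e,c'\ge c$ be the probabilities of an empty and of a complete frame. Fix a task $(S,x)$ with $\Pi(S)>0$ and $x$ in frame $u$. Let $N^e$ count the empty frames of $S$ other than $u$, and let $N^c$ count its complete frames.

For each empty frame $v\ne u$, the task arises from the mask $S'$ in which $u$ is complete and $v$ carries the pattern that $u$ has in $S$. This mask has $N^c+1$ complete frames, and $\Pi(S')=\Pi(S)c'/e$. Hence $\Pi Q/\nu=A/B$, with
$$
A=\frac{N^e}{(m-1)e},\qquad B=\frac{N^c+1}{mc'} .
$$
The two counts are binomial under $\nu$. By (S.5), the defect is at most
$$
\frac1{2\sqrt{(m-1)c}}+\frac1{2\sqrt{mc}}+\frac1{mc}.
$$
This gives the claim when $mc\ge1$, and the claim is trivial otherwise.

(b) Tasks whose target lies in a complete frame satisfy $\Pi Q\ge\nu$, and contribute nothing to the defect.

Let $e_l$ be the probability that a complete frame is followed by $l$ empty frames and then by a complete one. Define $c_l$ in the same way, with $l$ complete frames in the middle. Let $N_l^e$ count the entirely empty spells of length $l$ in $S$, and let $N_l^c$ count its slots of length $l$.

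Fix a task with $\Pi(S)>0$ whose target lies in a spell $I$ of length $l$. For each other empty spell $I'$ of that length, form $S'$ by copying the pattern of $I$ onto $I'$ and making $I$ complete. The Markov property gives $\Pi(S')=\Pi(S)c_l/e_l$.

Any slot of $S'$ that is not a slot of $S$ meets or adjoins $I$, so $S'$ has at most $N_l^c+2l+1$ slots of length $l$. From $S'$, the rule returns our task by selecting the corresponding site of $I'$ and the slot $I$.

If $\varpi\ge c$ is the stationary probability of a complete frame, then
$$
EN_l^e=(m-l-1)\varpi e_l,\qquad EN_l^c=(m-l-1)\varpi c_l.
$$
Consequently $\Pi Q/\nu\ge A_l/B_l$, with
$$
A_l=\frac{(N_l^e-1)_+}{EN_l^e},\qquad B_l=\frac{N_l^c+2l+1}{EN_l^c}.
$$

Each count is a sum of indicators $Y_t$ of patterns on $l+2$ consecutive frames. Two copies of the chain can be made to meet at each step with probability at least $c$. Therefore
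$$
\operatorname{Cov}(Y_t,Y_{t+r})\le(1-c)^{(r-l-1)_+}EY_t.
$$
The variance of each count is thus at most $2l+3+2/c$ times its mean.

Put $l_0=\lfloor\log m/(4\log(1/c))\rfloor$. For large $m$ and $l\le l_0$, both means are at least $(m-l-1)c^{l+2}\ge c^2m^{3/4}/2$. By (S.5), the targets lying in spells of length at most $l_0$ contribute at most
$$
\sum_{l\le l_0}E\big[(1-A_l)_++(B_l-1)_+\big]=O\big(m^{-3/8}\log^2m\big).
$$

Any remaining target lies among $l_0+1$ consecutive incomplete frames, or in the first or last $l_0$ frames. The probability of this is at most
$$
(l_0+1)(1-c)^{l_0+1}+\frac{2l_0}{m}=O\big(m^{-c/(4\log(1/c))}\log m\big).
$$
All the constants depend only on $c$. Since $c/(4\log(1/c))<3/8$ for $c\le1/2$, the two bounds give the claim for large $m$. Enlarging $C_c$ covers the remaining values. □
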